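# FA-PCA: The Cost of Curvature, Counted in Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods estimate the dimension $d$ of a data manifold from the $k$ nearest neighbors of a point. On a flat manifold, $d+1$ neighbors are enough. In this paper, we determine how many more are needed when the manifold is curved. If $\kappa$ is a small bound on the curvature at the scale of the neighborhood and $d$ is large, then $(1+\Theta(\kappa^{4/3}))d$ neighbors are necessary and sufficient, with no restriction on the ambient dimension. The upper bound is attained by a new version of local PCA, which we call FA-PCA. The lower bound holds for every estimator. We also show that the CA-PCA estimator of Gilbert and O'Neill needs less than a tenth as many neighbors as local PCA on flat data, yet fails on a quadratic embedding of any fixed small curvature.

## 1. Introduction

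Many methods for high-dimensional data assume that the data lie on a manifold and take its intrinsic dimension (ID) as an input. A common way to supply this input is to apply principal component analysis (PCA) to the $k$ nearest neighbors of a data point and count the large eigenvalues. Each additional neighbor enlarges the neighborhood and exposes more curvature, so one would like $k$ to be as small as possible.

Gilbert and O'Neill [14] proposed curvature-adjusted PCA (CA-PCA), which calibrates the eigenvalues against a quadratic embedding. Its main advantage in their experiments is that it finds the ID with fewer neighbors. They note, without an explanation, that it has an advantage even on a flat surface. This suggests a question about the problem itself, apart from any particular method: how many of the neighbors that an estimator uses are made necessary by curvature?

We refer to [5] for a survey of ID estimators and mention the closest guarantees. Lim, Oberhauser, and Nanda [20] prove that local PCA succeeds with a number of neighbors polynomial in $d$ and the ambient dimension $D$, at a radius that shrinks polynomially in both. Little, Maggioni, and Rosasco [21] need only order $d\log d$ neighbors, under assumptions on the local covariance matrices. Both works allow noise, which we do not. The quadratic regression of Bi and Lafaye de Micheaux [4] requires about $d^2/2$ neighbors. Tangent space estimation for quadratic embeddings is studied in [16, 24]. The bounds of [15, 17] concern a sample from the whole manifold.

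*Our key insight is that a noiseless, uniform sample from a curved manifold can be as hard to analyze as a flat sample with Gaussian noise, and that its eigenvalues are never much worse. Our main contribution is the resulting sharp order for the cost of curvature: $\kappa^{4/3}d$ additional neighbors.*

The analogy between nonlinearity and noise is familiar for the spectra of kernel matrices [9, 10]. A lower bound for all estimators needs more, namely a comparison of the joint laws of the samples. We obtain one by constructing a suitable random manifold. To the best of our knowledge, no matching bounds for ID estimation from one neighborhood were previously known.

The paper is organized as follows. Section 2 describes the model and the two estimators considered in [14]. Section 3 states the main theorem, introduces our method, and gives the proofs, with three auxiliary lemmas deferred to Appendix A. Section 4 analyzes PCA and CA-PCA in the same regime. Section 5 concludes.

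## 2. Background and Problem Setup

Let $B$ be the closed unit ball of $\mathbb R^D$. Let $\mathcal C(d,\kappa)$ be the class of manifolds $\mathcal M\subset\mathbb R^D$, with $D\ge d$ arbitrary, that are graphs $\{(z,F(z))\}$ in some orthonormal coordinates. Here $F$ is smooth near the closed unit ball of $\mathbb R^d$, and
$$F(0)=0,\qquad F'(0)=0,\qquad |F''(z)[v,w]|\le\kappa|v||w|\quad\text{for }|z|\le1 .$$
The data $x_1,\dots,x_k$ are independent and uniform on $\mathcal M\cap B$ with respect to Riemannian volume. The coordinates are unknown to the estimator.

This is the law of the $k$ nearest neighbors of a point in a uniform sample, after conditioning on the distance $r$ to the $(k+1)$-st neighbor and rescaling by $r$. The class contains the quadratic embeddings of [14]. For a manifold of reach $\tau$ and small $r/\tau$, one may take $\kappa$ to be a constant multiple of $r/\tau$. For an estimator $\hat d$, set
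$$\operatorname{err}(\hat d;d)=\sup_{\mathcal M\in\mathcal C(d,\kappa)}\mathbb P\big(\hat d(x_1,\dots,x_k)\ne d\big).$$

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\frac1{k-1}\sum_i(x_i-\bar x)(x_i-\bar x)^T$, followed by zeros, and let $T_j=\sum_{i>j}\hat\lambda_i$. The estimators called PCA and CA-PCA in [14] minimize, respectively,
$$J(j)=\sum_{i\le j}\Big(\hat\lambda_i-\frac1{j+2}\Big)^2+\sum_{i>j}\hat\lambda_i^2$$
and
$$\Phi(j)=\Big(\sum_{i\le j}\Big(\hat\lambda_i+\frac{3j+4}{j(j+4)}T_j-\frac1{j+2}\Big)^2\Big)^{1/2}+2T_j$$
over $1\le j\le D$.

Throughout, $\kappa$ and $\gamma>1$ are fixed, $d\to\infty$, and $k/d\to\gamma$. We write $\delta=1-d/k$. "With high probability" means with probability tending to one, uniformly over $\mathcal C(d,\kappa)$. The positive constants $c,C$ are absolute unless we say otherwise.

A random vector $x$ has *Poincaré constant* $K$ if $\operatorname{Var}f(x)\le K\,\mathbb E|\nabla f(x)|^2$ for all smooth $f$. We use two standard consequences (see [22]). For $r\ge2$,
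$$\|f-\mathbb Ef\|_{L^r}\le Cr\sqrt K\,\|\nabla f\|_{L^r},\tag{2.1}$$
and for $1$-Lipschitz $f$,
$$\mathbb P(|f-\mathbb Ef|>u)\le Ce^{-cu/\sqrt K}.\tag{2.2}$$
The standard facts about Gaussian matrices and processes used below can be found in [25].

## 3. Main Results and Proposed Method: FA-PCA

We first state the main theorem and the description of the sample eigenvalues behind its upper bound. We then derive the estimator and turn to the proofs.

### 3.1. The Number of Neighbors

**Theorem 3.1.** *There are absolute constants $\kappa_0,c_*,c_0,C_0>0$ such that the following hold for $0<\kappa\le\kappa_0$.*

*(a) If $\gamma\ge1+C_0\kappa^{4/3}$, then the estimator $\hat d$ of Algorithm 3.1 satisfies $\operatorname{err}(\hat d;d)\to0$.*

*(b) If $\gamma\le1+c_0\kappa^{4/3}$, then for every fixed integer $q\ge1$,*
$$\liminf_{d\to\infty}\ \inf_{\hat d}\ \max\{\operatorname{err}(\hat d;d),\ \operatorname{err}(\hat d;d+q)\}>0 .$$
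*The infimum is over all estimators, and the bound holds even if $D=2d-1$.*

Since $q$ is arbitrary, below the threshold no estimator can find the ID to within a fixed additive error with high probability. Part (a) rests on the following proposition, in which $\mu_i=d\,\frac{k-1}{k}\hat\lambda_i$.

**Proposition 3.2.** *There are absolute constants $c_1,C_1,C_2>0$ such that, if $\kappa>0$ and $\delta\ge C_2\kappa^{4/3}$, then with high probability there is a number $b\ge0$ for which*
$$\mu_1\le C_1,\tag{3.1}$$
$$\mu_{j+1}\ge b+c_1(1-j/k)^2\qquad(0\le j<d),\tag{3.2}$$
$$|\mu_i-b|\le C_1\kappa^2\sqrt\delta\qquad(d<i\le k-1).\tag{3.3}$$

### 3.2. Proposed Method: FA-PCA

For flat data, $\mu_d$ has order $\delta^2$ and $\mu_{d+1}=\dots=\mu_{k-1}=0$. Proposition 3.2 separates two effects of curvature. It raises the spectrum to a common floor $b$, which can have order $\kappa^2$. It also spreads the last eigenvalues over a window of width $O(\kappa^2\sqrt\delta)$ around that floor.

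The first effect is larger, but it can be removed by subtracting $\hat\lambda_{k-1}$. The second is harmless when $\kappa^2\sqrt\delta\ll\delta^2$, that is, when $\delta\gg\kappa^{4/3}$. This leads to *floor-adjusted PCA*.

> **Algorithm 3.1 (FA-PCA).**
> **Input:** neighbors $x_1,\dots,x_k$.
> 1. Compute $\hat\lambda_1\ge\dots\ge\hat\lambda_{k-1}$.
> 2. Return the smallest $j\ge1$ such that
> $$\hat\lambda_{j+1}-\hat\lambda_{k-1}\le c_*(1-j/k)^2\,\hat\lambda_1 .$$

The rule uses neither $\kappa$ nor the radius of the neighborhood. Comparison with $\hat\lambda_1$ goes back to Fukunaga and Olsen [13], and Yata and Aoshima [26] subtract a similar floor to remove ambient noise.

*Proof of Theorem 3.1(a).* Set $c_*=c_1/(4C_1)$. Choose $C_0$ large and then $\kappa_0$ so that $C_0\kappa_0^{4/3}\le1$. For large $d$ we have $\delta\ge C_0\kappa^{4/3}/3$. Hence Proposition 3.2 applies, and
$$2C_1\kappa^2\sqrt\delta\le\min(c_1,c_*c_1)\,\delta^2 .$$
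For $j<d$, (3.1)–(3.3) give
$$\mu_{j+1}-\mu_{k-1}\ge\tfrac12c_1(1-j/k)^2>c_*(1-j/k)^2\mu_1 .$$
Since $\mu_1\ge c_1$ by (3.2), we also have $\mu_{d+1}-\mu_{k-1}\le c_*\delta^2\mu_1$. The algorithm therefore returns $d$. ∎

### 3.3. Proof of Proposition 3.2

We need two lemmas, both proved in Appendix A. The first takes the place of a Taylor expansion of the volume element, whose remainder would depend on $d$.

**Lemma 3.3.** *Let $\kappa\le1/10$, let $d$ exceed an absolute constant, and let $x=(z,F(z))$ be uniform on $\mathcal M\cap B$, where $\mathcal M\in\mathcal C(d,\kappa)$. Then $x$ and $z$ have Poincaré constant $8/d$, and*
$$\operatorname{Cov}(z)\succeq\frac cdI,\qquad|\mathbb Ex|\le3\kappa,\qquad\mathbb E|x|^2\ge1-\frac4d .$$

The second is a form of the exact separation theorem of Bai and Silverstein [1]. Much finer results for dependent coordinates are now available [12]. We give a short proof of the version with sample centering that we need.

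**Lemma 3.4.** *Fix $K\geq 2$. Let $x$ have covariance $\Sigma\succ0$ with eigenvalues $\lambda_l$, and suppose that $\Sigma^{-1/2}x$ has Poincaré constant $K$. Let $t\ne0$ satisfy*
$$\max_l\Big|\frac{\lambda_l}{\lambda_l-t}\Big|\le K,\qquad\frac1k\sum_l\frac{\lambda_l^2}{(\lambda_l-t)^2}\le1-\frac1K,$$
*and set*
$$\theta(t)=t\Big(1-\frac1k-\frac1k\sum_l\frac{\lambda_l}{\lambda_l-t}\Big).$$
*For $k$ independent copies of $x$, list the eigenvalues of $\frac1k\sum_i(x_i-\bar x)(x_i-\bar x)^T$ in decreasing order, followed by zeros. With probability at least $1-C(K)k^{-1/20}$, the following holds. If $t>0$, exactly $\#\{l:\lambda_l>t\}$ of them exceed $\theta(t)$. If $t<0$, the $(k-1)$-st is at least $\theta(t)$.*

Taking $C_2$ large, we may assume that $\kappa$ is smaller than any given absolute constant.

**Step 1: A perturbation.** The covariance of $F(z)$ may have tiny eigenvalues, so Lemma 3.4 does not apply directly. We perturb the data, for the analysis only.

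Let $\eta=\kappa^3$ and $p=\lceil4k/\eta^2\rceil$. Let $\Omega$ be a $p\times(D-d)$ matrix with independent $N(0,1/p)$ entries, let $\zeta_i\sim N(0,I_p/p)$ be independent, and set
$$\tilde x_i=(z_i,\ \Omega F(z_i)+\eta\zeta_i).$$
With high probability, $\Omega$ preserves lengths on the span of the $F(z_i)$ up to a factor $1\pm\eta$, and the matrix with rows $\zeta_i$ has norm at most $2$. The perturbed eigenvalues $\tilde\mu_i$ then satisfy
$$|\sqrt{\tilde\mu_i}-\sqrt{\mu_i}|\le\eta\sqrt{\mu_i}+2\eta .$$
If $\tilde\mu_1\le C$, this gives $|\tilde\mu_i-\mu_i|\le C\kappa^3$, which is small compared with both $\kappa^2\sqrt\delta$ and $\delta^2$. It therefore suffices to prove (3.1)–(3.3) for $\tilde\mu$.

The set $\{F'(z)v:|z|,|v|\le1\}$ has radius at most $\kappa$. It is a $2\kappa$-Lipschitz image of a product of two unit balls of $\mathbb R^d$, so its Gaussian width is at most $C\kappa\sqrt d$ by the Sudakov–Fernique inequality. By Chevet's inequality and Gaussian concentration, $\Omega F$ is $C\kappa$-Lipschitz on the unit ball with high probability. Fix such an $\Omega$.

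**Step 2: The population eigenvalues.** Let $\Sigma=d\operatorname{Cov}(\tilde x)$, with diagonal blocks $\Sigma_1$ of size $d$ and $\Sigma_2$ of size $p$. The derivative of $\Omega F$ has norm at most $C\kappa$ and rank at most $d$. Lemma 3.3 therefore gives, for some $\sigma=C\kappa^2$,
$$cI\preceq\Sigma_1\preceq8I,\qquad\|\Sigma_2\|\le\sigma,\qquad\operatorname{Tr}\Sigma_2\le\sigma d .$$
By Cauchy interlacing, the eigenvalues of $\Sigma$ satisfy
$$c\le\lambda_d\le\lambda_1\le C,\qquad\lambda_{d+1}\le\sigma,\qquad\sum_{l>d}\lambda_l\le\sigma d .$$
The quadratic form of $\Sigma$ at $(v,w)$ is at least $(c|v|-C\kappa|w|)_+^2+\eta^2\frac dp|w|^2$. So the least eigenvalue of $\Sigma$ is bounded below in terms of $\kappa$ and $\gamma$.

Poincaré inequalities pass to products and to Lipschitz images. Hence $\Sigma^{-1/2}\sqrt d\,\tilde x$ has a Poincaré constant depending only on $\kappa$ and $\gamma$.

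**Step 3: The sample eigenvalues.** Set $b=\frac1k\sum_{l>d}\lambda_l$. For $1\le i\le d$, let $\delta_i=1-i/k\ge\delta$. Delete $d-i$ of the first $d$ principal coordinates of $\sqrt d\,\tilde x$. This can only decrease the sample eigenvalues.

We apply Lemma 3.4 to the remaining vector. Suppose $2\sigma\le|t|\le\lambda_d/2$. For the large and the small eigenvalues, respectively, use
$$\frac{t\lambda}{\lambda-t}=t+\frac{t^2}{\lambda-t},\qquad\frac{t\lambda}{t-\lambda}=\lambda+\frac{\lambda^2}{t-\lambda}.$$
With $E(t)=|t|+\sigma^2/t^2$, we obtain
$$\frac1k\sum_l\frac{\lambda_l^2}{(\lambda_l-t)^2}\le1-\delta_i+CE(t),\qquad|\theta(t)-b-t\delta_i|\le|t|\Big(CE(t)+\frac1k\Big).$$
For suitable absolute constants $c_3,C_3$, we have $CE(t)\le\delta_i/4$ whenever
$$C_3\sigma/\sqrt{\delta_i}\le|t|\le c_3\delta_i .$$
This range is nonempty because $\delta\ge C_2\kappa^{4/3}$. On it, Lemma 3.4 applies with $K=K(\kappa,\gamma)$, and $\theta(t)-b$ lies between $t\delta_i/2$ and $2t\delta_i$.

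Taking $i=d$ and $t=\pm C_3\sigma/\sqrt\delta$ gives (3.3).

Taking $t=c_3\delta_i$ gives $\tilde\mu_i\ge b+c_3\delta_i^2/2$. We use this for the boundedly many indices $i=d,\ d-(k-d),\ d-2(k-d),\dots$. For $0\le j<d$, the least such index $i\ge j+1$ satisfies $k-j\le2(k-i)$. Since $\tilde\mu_{j+1}\ge\tilde\mu_i$, this gives (3.2).

Finally, apply Lemma 3.4 to the full vector with $t$ a large absolute constant. Since $\operatorname{Tr}\Sigma\le Cd$, its hypotheses hold and $\theta(t)\le C$. This gives (3.1). ∎

### 3.4. Proof of Theorem 3.1(b)

Let $m=d-1$ and $n\in\{m,m+q\}$. For $0<s<1$, define a flat, noisy model as follows. Draw a uniformly random orthogonal projection $\Pi$ of rank $n$ in $\mathbb R^{2m}$. Then draw $g_1,\dots,g_k$ independently from $N\big(0,\frac1m(\Pi+s(I-\Pi))\big)$. Let $\mathbb G_n$ be the law of $(g_1,\dots,g_k)$.

The following proposition is the main step.

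**Proposition 3.5.** *Let $0<\kappa\le\kappa_0$. There are $s\in[c\kappa^2,1/2]$ and a randomized map $\Psi:\mathbb R^{2m}\to\mathbb R^{2m+1}$, neither depending on $n$, and a random manifold $\mathcal M_n\subset\mathbb R^{2m+1}$ in $\mathcal C(n+1,\kappa)$, with the following property. Any sequence of events whose probability tends to zero for $k$ uniform points of $\mathcal M_n\cap B$ also has probability tending to zero for $(\Psi(g_1),\dots,\Psi(g_k))$ under $\mathbb G_n$.*

We combine it with a lemma proved in Appendix A. For the corresponding phenomenon with a single spike, see [23].

**Lemma 3.6.** *If $1<\gamma<\min\{2,\ (1+s^{2/3})^3/(1-s)^2\}$, then $\limsup\operatorname{TV}(\mathbb G_m,\mathbb G_{m+q})<1$.*

For small $c_0$, the hypothesis of Theorem 3.1(b) gives $\gamma<\min\{2,1+3s^{2/3}\}$, so the lemma applies. Suppose both errors tended to zero along a subsequence. By Proposition 3.5, applying the estimators to the points $\Psi(g_i)$ would distinguish $\mathbb G_m$ from $\mathbb G_{m+q}$ with vanishing error. This contradicts Lemma 3.6 and proves the theorem.

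*Proof of Proposition 3.5.* Our map $\Psi$ will commute with orthogonal transformations of $\mathbb R^{2m}$, acting on the last $2m$ coordinates of the output. We may therefore let $\Pi$ project onto the first $n$ coordinates, and apply a uniformly random orthogonal transformation to both models at the end.

Let $N=2m-n$ and $s=\epsilon^2/(1+\epsilon^2)$, where $\epsilon$ is a small multiple of $\kappa$ chosen below. Then $g=(w,y)\in\mathbb R^n\times\mathbb R^N$ has density proportional to $\exp\big(-\frac m2(|g|^2+|y|^2/\epsilon^2)\big)$.

**Step 1: The map $\Psi$.** For $a>0$, let
$$\chi(a)=\operatorname{sgn}(a-1)\sqrt{1-a^2+a^2\log a^2}.$$
This function is increasing, and it is smooth near $1$ with $\chi'(1)=\sqrt2$. Fix $t_0>0$ and a smooth function $\alpha:\mathbb R\to[1/2,2]$ that equals $\chi^{-1}$ on $[-t_0,t_0]$. With $U$ uniform on $[0,1]$, define
$$\Psi(g)=(\chi(a),\,ag),\qquad a=U^{1/m}e^{(1-|g|^2)/2}.$$
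The conditional density of $a$ cancels the factor $e^{-m|g|^2/2}$. Also, $a\le e^{(1-|g|^2)/2}$ is equivalent to $\chi(a)^2+a^2|g|^2\le1$.

Write points of $\mathbb R^{2m+1}$ as $(t,\alpha(t)w,\alpha(t)y)$. In these coordinates, for $|t|\le t_0$, the point $\Psi(g)$ has density proportional to
$$\alpha(t)^{m-1}\alpha'(t)\,e^{-m|y|^2/2\epsilon^2}\,\mathbf 1_B .\tag{3.4}$$
For small $\kappa_0$, it lies with probability $1-e^{-cm}$ in the window
$$\mathcal W=\{|t|\le t_0,\ \ 0.9\le|w|\le1.1,\ \ |y|\le1\}.$$

**Step 2: A random graph.** Let $\ell_1=16$ and $\ell_2=48$. For $l=1,2$, let $G_l\in\mathbb R^N\otimes(\mathbb R^n)^{\otimes\ell_l}$ have independent standard Gaussian entries, and set $P_l(u)=G_l[u,\dots,u]\in\mathbb R^N$. Fix smooth functions $f_1,f_2$ supported in $[1/2,2]$ with
$$f_1(\rho)^2=\tfrac32-\rho^2,\qquad f_2(\rho)^2=\rho^2-\tfrac12\qquad(0.9\le\rho\le1.1).$$
For $|u|=1$ and $(t,v)\in\mathbb R\times\mathbb R^n$, define
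$$\Xi(\rho u)=\frac\epsilon{\sqrt m}\big(f_1(\rho)P_1(u)+f_2(\rho)P_2(u)\big),\qquad F(t,v)=\alpha(t)\,\Xi\Big(\frac v{\alpha(t)}\Big).$$
In our coordinates the graph of $F$ is $\{y=\Xi(w)\}$. Its volume element is $S\,\alpha(t)^n\,dt\,dw$, where $S=\det(I+F'F'^T)^{1/2}$. Let $V$ be the volume of its intersection with $B$.

Let $\sqrt m\,\Lambda$ be the larger of the norms of $G_1,G_2$ as multilinear forms. A net argument and Gaussian concentration give $\mathbb P(\Lambda>L)\le2e^{-mL^2/8}$ for $L\ge C$. The function $F$ vanishes near $0$, and $\|F'\|,\|F''\|\le C_4\epsilon\Lambda$ on the unit ball, for some absolute $C_4\ge1$. Let $L$ be a large absolute constant, and set
$$\mathcal G=\{\Lambda\le L\},\qquad\epsilon=\kappa/(C_4L).$$
On $\mathcal G$, the graph belongs to $\mathcal C(n+1,\kappa)$.

Let $V_0$ be the volume of the unit ball of $\mathbb R^{n+1}$. We always have $V\le V_0e^{2m\Lambda}$, while $V\ge2^{-2m}V_0$ on $\mathcal G$. If $L$ is large enough, it follows that $\mathbb E[V\mathbf 1_{\mathcal G^c}]\le e^{-m}\mathbb EV$.

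Let $\mathcal M_n$ be the graph of $F$ after reweighting the Gaussian law by $V^k\mathbf 1_{\mathcal G}/Z$. The weight $V^k$ cancels the normalization of the $k$ uniform points. By Jensen's inequality,
$$Z=\mathbb E[V^k\mathbf 1_{\mathcal G}]\ge\big(\mathbb E[V\mathbf 1_{\mathcal G}]\big)^k\ge(1-o(1))(\mathbb EV)^k .\tag{3.5}$$
Below, expectations over $F$ always refer to the original Gaussian law.

**Step 3: One point.** Fix $|t|\le t_0$ and $w=\rho u$ with $0.9\le\rho\le1.1$. Our choices give
$$f_1^2+f_2^2=1,\qquad f_1f_1'+f_2f_2'=0,\qquad\ell_1f_1^2+\ell_2f_2^2=32\rho^2 .$$
Hence the following three objects are independent:

- the value $y=\Xi(w)\sim N(0,\epsilon^2I/m)$;
- the radial derivative $\varphi(\rho)\zeta$, where $\varphi=(f_1'^2+f_2'^2)^{1/2}$ and $\zeta\sim N(0,\epsilon^2I/m)$;
- the derivative $W$ of $\Xi$ along $u^\perp$, which has independent $N(0,32\epsilon^2/m)$ entries.

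Neither the law of $y$ nor that of $W$ depends on $\rho$. This is the reason for using two degrees. We have
$$S^2=\det(I+WW^T+b_1b_1^T+b_2b_2^T),\qquad b_1=\alpha'(t)\big(y-\rho\varphi(\rho)\zeta\big),\quad b_2=\varphi(\rho)\zeta .$$
Let $S_0=\det(I+WW^T)^{1/2}$. On $\mathcal W$ we have $S_0\le S\le CS_0(1+|\zeta|)^2$.

If $A\succeq I$, then $b\mapsto\frac12\log\det(A+bb^T)$ has gradient $A^{-1}b/(1+b^TA^{-1}b)$, whose norm is at most $1/2$. Thus the gradient of $S$ in $(t,\rho,y)$ has norm at most $CS_0(1+|\zeta|)^3$.

Set $\bar S=\mathbb E[S\mid\Xi(w)=y]$. The vector $\zeta$ is independent of $S_0$ and has bounded moments. By rotation invariance in $\mathbb R^N$, we conclude that
$$\log(\bar S/\mathbb ES_0)\text{ is a }C\text{-Lipschitz function of }(t,|w|,|y|)\text{ on }\mathcal W,\text{ bounded by }C.\tag{3.6}$$
Define the measure
$$d\nu=\mathbf 1_{\mathcal W\cap B}\,\bar S\,\alpha(t)^n\,dt\,dw\ N(0,\epsilon^2I/m)(dy).$$
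Its mass is at most $\mathbb EV$. Let $\bar\nu$ be its normalization.

**Step 4: $k$ points.** Let $\mathbb P_n$ be the law of the sample from $\mathcal M_n$. We claim that
$$\operatorname{TV}(\mathbb P_n,\bar\nu^{\otimes k})\to0 .\tag{3.7}$$
Call a configuration *typical* if all its points lie in $\mathcal W$ and the directions $u_i=w_i/|w_i|$ satisfy $|\langle u_i,u_j\rangle|\le m^{-1/3}$ for $i\ne j$.

For every $F$ in $\mathcal G$, the sample is typical with high probability. Indeed, Lemma 3.3 and (2.2) give $|t_i|\le4\kappa$ and $|x_i|\ge1-\kappa$ for all $i$. It follows that $|v_i|$ and $|w_i|$ are $1+O(\kappa)$, and we always have $|y_i|\le\kappa$. Since $F$ is even in $v$, we have $\mathbb Ev_i=0$. Applying (2.2) to $\langle v_i,v_j\rangle$ with $v_j$ fixed, each pair violates the last condition with probability at most $Ce^{-cm^{1/6}}$.

Now fix the $(t_i,w_i)$ of a typical configuration. Let $Y$ be the Gaussian vector listing all the derivatives $P_l'(u_i)$. By Euler's identity, its $i$-th block determines $y_i$ and the value $S_i$ of $S$ at the $i$-th point. For one coordinate $P$ of $P_l$, with $\ell=\ell_l$,
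$$\mathbb E\,\nabla P(u)\nabla P(u')^T=\ell\langle u,u'\rangle^{\ell-1}I+\ell(\ell-1)\langle u,u'\rangle^{\ell-2}u'u^T .$$
Let $\Gamma$ be the covariance of $Y$, and let $\Gamma_0$ be its block diagonal part. Then $\Gamma_0\succeq I$ and
$$\|\Gamma-\Gamma_0\|\le Ck\,m^{-14/3}=O(m^{-11/3}).$$
The vector $Y$ has dimension $O(m^3)$, and $\mathcal G$ implies $|Y|^2=O(m^3)$. On this ball, the log-densities of $N(0,\Gamma)$ and $N(0,\Gamma_0)$ differ by $O(m^{-2/3})$.

Therefore, for any set $E$ of typical configurations,
$$\mathbb P_n(E)=\frac1Z\int\mathbb E\Big[\mathbf 1_{\mathcal G}\mathbf 1_E\prod_iS_i\,\alpha(t_i)^n\mathbf 1_B(x_i)\Big]\prod_idt_i\,dw_i\le\frac{1+o(1)}Z\,\nu^{\otimes k}(E).$$
Together with (3.5), this gives $\mathbb P_n(E)\le\bar\nu^{\otimes k}(E)+o(1)$ uniformly over all events $E$. This proves (3.7).

**Step 5: Comparison.** Let $\tilde\nu$ be the law of $\Psi(g)$ conditioned on $\mathcal W$. The conditioning changes the law of $k$ points by $o(1)$ in total variation. By (3.4), the density $d\bar\nu/d\tilde\nu$ is proportional to $e^h$, where
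$$h=\log\frac{\bar S\,\alpha(t)^{n-m+1}}{\alpha'(t)\,\mathbb ES_0}.$$
By (3.6), $h$ is bounded and Lipschitz in $(t,|w|,|y|)$, uniformly in $m$. By the definition of $\Psi$, each of these three variables has variance $O(1/m)$ under $\tilde\nu$. Thus $\operatorname{Var}h=O(1/m)$ and $0\le\log\mathbb Ee^h-\mathbb Eh=O(1/m)$.

The log-likelihood ratio $\sum_i(h(x_i)-\log\mathbb Ee^h)$ therefore has bounded mean and variance under $\tilde\nu^{\otimes k}$. Hence, for every event $E$ and every large $A$,
$$\tilde\nu^{\otimes k}(E)\le e^A\,\bar\nu^{\otimes k}(E)+O(A^{-2}).$$
With (3.7), this proves the proposition. ∎

## 4. Comparison with PCA and CA-PCA

We now examine the two estimators of [14] on two examples that can be analyzed directly.

### 4.1. Flat Data

**Proposition 4.1.** *Let $\mathcal M$ be a $d$-dimensional subspace. With high probability, CA-PCA returns $d$ for every $\gamma>1$, while PCA does not return $d$ if $\gamma<6+4\sqrt2\approx11.66$.*

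*Proof.* We may write $\sqrt d\,x_i=\rho_ig_i$, with $g_i$ standard Gaussian in $\mathbb R^d$ and $\max_i|\rho_i-1|\to0$ in probability. By the classical results for Wishart matrices [2], the numbers $d\hat\lambda_1,\dots,d\hat\lambda_d$ follow the Marchenko–Pastur law with mean $1$ and variance $1/\gamma$. Their extremes tend to $(1\pm\gamma^{-1/2})^2$.

With $L_j=\sum_{i\le j}\hat\lambda_i$, we have $L_d\to1$ and
$$J(j)=\sum_i\hat\lambda_i^2-\frac{2L_j-1}{j+2}-\frac2{(j+2)^2}.$$
Hence $d^2\big(J(d-1)-J(d)\big)\to2(1-\gamma^{-1/2})^2-1$, which is negative for $\gamma<6+4\sqrt2$.

For $j\ge d$, $\Phi(j)^2=J(j)$ is strictly increasing, and $\Phi(d)\sim(\gamma d)^{-1/2}$. Now let $j=d-h$ with $h\ge1$, and allow constants to depend on $\gamma$. We have $ch/d\le T_j\le Ch/d$, so $\Phi(j)\ge2T_j>\Phi(d)$ unless $h=O(\sqrt d)$.

In the remaining case, compare the vectors whose norms appear in $\Phi(d)$ and $\Phi(j)$. The second is obtained from the first by deleting $h$ entries of size $O(1/d)$ and shifting the others by $O(h/d^2)$. Since $\Phi(d)\ge cd^{-1/2}$, each operation changes the norm by $O(hd^{-3/2})$. Thus
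$$\Phi(j)-\Phi(d)\ge2ch/d-Chd^{-3/2}>0 .\qquad∎$$

For large $d$, this explains the advantage on flat data observed in [14]. It comes from the penalty $2T_j$. The curvature term plays no role in the proof.

### 4.2. A Quadratic Embedding

The same penalty defeats CA-PCA when curvature spreads variance over many normal directions. This is consistent with the overestimation in high codimension reported in [4].

**Proposition 4.2.** *Let $0<\kappa\le1/10$ and $F(z)=\frac\kappa2zz^T\in\mathbb R^{d^2}$. The graph of $F$ lies in $\mathcal C(d,\kappa)$, and for every $\gamma>1$, CA-PCA fails to return $d$ with high probability.*

*Proof.* The first claim is immediate. The Gram matrix of the sample has entries
$$G_{ij}=\langle z_i,z_j\rangle+\tfrac{\kappa^2}4\langle z_i,z_j\rangle^2 .$$
By rotation invariance, $\mathbb E\langle z_i,z_j\rangle^2\le1/d$ and $\mathbb E\langle z_i,z_j\rangle^4\le3/d^2$ for $i\ne j$. By Lemma 3.3 and (2.2), all $|z_i|\ge1/2$ with high probability. Hence $G\succeq\frac{\kappa^2}{64}I+E$ with $\|E\|_F=O_P(1)$, and $\|G\|_F=O_P(\sqrt k)$.

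The number $(k-1)T_d$ is the trace of $G$ on a subspace of dimension $k-1-d$. So $\Phi(d)\ge2T_d\ge\kappa^2\delta/32-o_P(1)$. On the other hand,
$$\Phi(D)\le\frac{\|G\|_F}{k-1}+D^{-1/2}=o_P(1).\qquad∎$$

## 5. Conclusion

For large $d$, curvature $\kappa$ costs order $\kappa^{4/3}d$ neighbors. A rule that looks only at eigenvalues attains this order, so no use of higher moments or fitted surfaces can improve it over $\mathcal C(d,\kappa)$.

Our results are asymptotic and concern one neighborhood of a noiseless, uniform sample. We have not optimized $c_*$ or tested FA-PCA numerically. The positive error probability in Theorem 3.1(b) depends on $\kappa$, $\gamma$, and $q$, and it may be small.

The manifolds in our lower bound are built from polynomials of high degree. It would be interesting to know whether quadratic embeddings alone force the exponent $4/3$, and whether pooling many neighborhoods can reduce the cost.

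## Appendix A. Proofs of the Lemmas

### A.1. The Neighborhood: Proof of Lemma 3.3

All derivatives in this subsection are intrinsic to $\mathcal M$. Let $\phi=|x|^2/2$ and $\psi=\frac12-\phi$. The second fundamental form of $\mathcal M$ has norm at most $\kappa$. So on $\mathcal M\cap B$, the eigenvalues of $\nabla^2\phi$ lie in $[1-\kappa,1+\kappa]$, and the Gauss equation gives $\|\operatorname{Ric}\|\le2d\kappa^2$.

The vector $\nabla\phi$ is the tangential part of $x$. The normal part has length at most $|F(z)-F'(z)z|\le\kappa/2$. Thus $\mathcal M\cap B$ has a smooth boundary whose second fundamental form is at least $1/2$. It is connected because $|z|^2+|F(z)|^2$ is convex.

**The Poincaré inequality.** We use Reilly's formula, as in the work of Kolesnikov and Milman [19]. For a nonconstant Neumann eigenfunction $f$ with eigenvalue $\lambda$, it gives
$$\lambda\int|\nabla f|^2\ge\int\big(|\nabla^2f|^2-2d\kappa^2|\nabla f|^2\big)+\frac12\int_\partial|\nabla f|^2 .$$
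The divergence theorem, applied to $|\nabla f|^2\nabla\phi$, gives
$$\int_\partial|\nabla f|^2\ge\int\Big(\frac d2|\nabla f|^2-2|\nabla f||\nabla^2f|\Big).$$
Completing the square, $\lambda\ge d/4-2d\kappa^2-1/4\ge d/8$. The maps $x$ and $z$ are $1$-Lipschitz on $\mathcal M$, so both have Poincaré constant $8/d$.

**The moments.** Since $\psi$ vanishes on the boundary, every smooth $f$ satisfies
$$\mathbb E[\psi\Delta f]=\mathbb E\langle\nabla f,\nabla\phi\rangle .\tag{A.1}$$
Taking $f=\phi$ gives $\mathbb E\psi\le2/d$, that is, $\mathbb E|x|^2\ge1-4/d$. Then $\mathbb E|\nabla\phi|^2\ge1/2$, so the same identity gives $\mathbb E\psi\ge1/(4d)$. Taking $f=\psi^2/2$ gives $\mathbb E[\psi^2\Delta\phi]=2\mathbb E[\psi|\nabla\phi|^2]$, so $\mathbb E\psi^2\le8/d^2$. For $f=\langle v,x\rangle$ with $|v|=1$, we have $\|\nabla^2f\|\le\kappa$, and (A.1) gives $|\mathbb Ef|\le3\kappa$.

**The tangential variances.** Let $f=\langle v,z\rangle$ with $|v|=1$, so that $|\nabla f|\ge1-\kappa$. Set
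$$g=f-\beta\phi,\qquad\beta=\mathbb E[\psi\Delta f]/\mathbb E[\psi\Delta\phi].$$
Then $|\beta|\le2\kappa$, $\frac12\le|\nabla g|\le2$, and $\|\nabla^2g\|\le1$. The function $h=\langle\nabla g,\nabla\phi\rangle$ has mean zero by (A.1), and its gradient is bounded. So $\mathbb Eh^2\le C/d$.

The vector field $Y=\psi\nabla g$ vanishes on the boundary. The integrated Bochner formula for vector fields gives
$$\mathbb E(\operatorname{div}Y)^2=\mathbb E\big[\psi^2|\nabla^2g|^2-2\psi\nabla^2g(\nabla g,\nabla\phi)+h^2+\operatorname{Ric}(Y,Y)\big]\le\frac Cd .$$
Therefore
$$\frac1{16d}\le\mathbb E[\psi|\nabla g|^2]=-\mathbb E[(g-\mathbb Eg)\operatorname{div}Y]\le\Big(\frac Cd\operatorname{Var}g\Big)^{1/2}.$$
So $\operatorname{Var}g\ge c/d$. Since $\operatorname{Var}\phi\le8/d^2$, we conclude that $\operatorname{Var}f\ge c/d$ for large $d$. ∎

### A.2. Counting Eigenvalues: Proof of Lemma 3.4

We add the samples one at a time and follow traces of an inverse matrix, in the spirit of [3, 8]. Constants here depend on $K$, and we may assume that $k$ is large.

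Let $\xi=(1,\Sigma^{-1/2}(x-\mathbb Ex))$, so that $\mathbb E\xi\xi^T=I$. Applying (2.1) to linear forms and then to quadratic forms gives
$$\|\xi^TA\xi-\operatorname{Tr}A\|_{L^r}\le C_r\|A\|_F\tag{A.2}$$
for symmetric $A$.

Let $\beta=\theta(t)/t$. If $t>0$, each ratio $\lambda_l/(\lambda_l-t)$ is at most its square, so $\beta>0$. If $t<0$ and $\beta\ge0$, there is nothing to prove. So we assume that $\beta$ has the sign of $t$. Define
$$H_0=k\operatorname{diag}(1,\ I-t\Sigma^{-1}),\qquad H_{j+1}=H_j-I+\beta^{-1}\xi_{j+1}\xi_{j+1}^T .$$
The first entry of $\beta H_k$ is $k$. Its Schur complement is $k\Sigma^{-1/2}(\hat\Sigma-\theta(t)I)\Sigma^{-1/2}$, where $\hat\Sigma$ is the matrix in the lemma. Also, $H_0$ has $1+\#\{l:\lambda_l>t\}$ positive eigenvalues.

It therefore suffices to show that each step preserves the signature when $\beta>0$, and makes one positive eigenvalue negative when $\beta<0$.

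Let $S_j=H_j^{-1}$, and let $a_j,b_j,e_j$ be the traces of $S_j,S_j^2,S_j^4$. Then
$$a_0=1-\beta,\qquad kb_0\le1-\frac1{2K},\qquad e_0\le Ck^{-3}.$$
We run the process as long as
$$|a_j-a_0|\le k^{-1/3},\qquad kb_j\le4K,\qquad e_j\le k^{-2.95}.\tag{A.3}$$

**One step.** Under (A.3), $\|S_j\|\le k^{-2/3}$, so $H_j-I$ has the signature of $H_j$. Let $R=(H_j-I)^{-1}$, $\xi=\xi_{j+1}$, $Q_l=\xi^TR^l\xi$, and $\omega=\beta+Q_1$. Then
$$S_{j+1}=R-\omega^{-1}R\xi\xi^TR,\qquad\det H_{j+1}=(\omega/\beta)\det(H_j-I).$$
Thus the step has the desired effect on the signature whenever $\omega>0$.

By (A.2), the event $\mathcal E_j$ that $|Q_l-\operatorname{Tr}R^l|\le k^{0.05}\|R^l\|_F$ for $l=1,2,3$ has conditional probability at least $1-Ck^{-2}$. On this event,
$$\omega=1+a_j-a_0+O(k^{-0.45}),\qquad Q_2=b_j+O(k^{-1.4}),\qquad Q_3=\operatorname{Tr}R^3+O(k^{-2.1}).$$
In particular, $\omega=1+O(k^{-1/3})>0$. It remains to show that (A.3) persists.

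**The first two traces.** From $S_j=R(I+R)^{-1}$ we obtain
$$\operatorname{Tr}R=a_j+b_j+O(k^{-5/3}),\qquad\operatorname{Tr}R^2=b_j+2\operatorname{Tr}R^3+O(e_j).$$
Also $|\operatorname{Tr}R^3|\le C\sqrt{b_je_j}\le Ck^{-1.9}$. Hence, on $\mathcal E_j$,
$$a_{j+1}=\operatorname{Tr}R-\frac{Q_2}\omega=a_j+O\Big(\frac{|a_j-a_0|}k+k^{-1.4}\Big),$$
$$b_{j+1}=\operatorname{Tr}R^2-\frac{2Q_3}\omega+\frac{Q_2^2}{\omega^2}=b_j+b_j^2+O(k^{-2.1}).$$
By the discrete Gronwall inequality, $|a_{j+1}-a_0|=O(k^{-0.4})$. Likewise, $kb_{j+1}$ is within $O(k^{-0.1})$ of $y((j+1)/k)$, where $y'=y^2$ and $y(0)=kb_0$. Since $y\le2K$ on $[0,1]$, the first two bounds in (A.3) hold at step $j+1$.

**The fourth power.** Expanding $\operatorname{Tr}S_{j+1}^4$ and using $Q_3^2\le Q_2Q_4$, we have on $\mathcal E_j$
$$e_{j+1}\le\operatorname{Tr}R^4-4Q_5/\omega+C(Q_2Q_4+Q_2^4).$$
Here $\operatorname{Tr}R^4=e_j+4\operatorname{Tr}R^5+O(e_j/k)$ and $Q_2\le C/k$. Conditionally on the past, $\mathbb EQ_4\le Ce_j$ and $\|Q_5\|_{L^2}\le Ck^{-2/3}e_j$. The latter bound gives
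$$\mathbb E[\mathbf 1_{\mathcal E_j}Q_5/\omega]=\operatorname{Tr}R^5+O(e_j/k).$$
The terms $\operatorname{Tr}R^5$ cancel, and
$$\mathbb E[e_{j+1}\mathbf 1_{\mathcal E_j}\mid\xi_1,\dots,\xi_j]\le(1+C/k)e_j+Ck^{-4}.$$
Consider $(1+C/k)^{-j}(e_j+k^{-3})$, set to zero once some $\mathcal E_j$ fails and stopped when (A.3) fails. It is a nonnegative supermartingale. By the maximal inequality, the last bound in (A.3) fails before any $\mathcal E_j$ does with probability at most $Ck^{-0.05}$. The events $\mathcal E_j$ fail with total probability at most $C/k$. ∎

### A.3. The Gaussian Model: Proof of Lemma 3.6

Coupling eigenvalue processes through a common Brownian motion is due to [6], and the use of Nash's method for the resulting equation follows [11]. Constants here depend on $s,\gamma,q$.

Under $\mathbb G_n$, the data matrix is orthogonally invariant on both sides, so it suffices to compare singular values. After scaling, these are the singular values of a $k\times2m$ Gaussian matrix with $n$ columns of variance $1$ and the rest of variance $s$.

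Choose $0<h<s/2$ so small that the variances $v_1=1-2h+r$ and $v_2=s-2h+r$ satisfy
$$\gamma<(v_1^{2/3}+v_2^{2/3})^3/(v_1-v_2)^2\qquad(0\le r\le2h).\tag{A.4}$$
Start with the variances at $r=0$ and add an independent Brownian motion, with time parameter $r$, to every entry. At time $2h$ we obtain the desired matrix.

**The coupling.** By Bru's theorem [7], the singular values remain positive and distinct, and they satisfy
$$d\sigma_i=dW_i+\frac12\Big[\frac{2m-k}{\sigma_i}+\sum_{j\ne i}\Big(\frac1{\sigma_i-\sigma_j}+\frac1{\sigma_i+\sigma_j}\Big)\Big]dr .$$
The drift is locally Lipschitz on such configurations, so solutions are strong. Let $\sigma$ and $\sigma'$ be the solutions for $n=m$ and $n=m+q$, driven by the same $W_i$.

Couple the initial matrices so that they differ only in $q$ columns, and set $u=\sigma-\sigma'$. Mirsky's inequality for the nuclear norm gives $|u(0)|_1^2\le Lk$ with high probability, where $L=4q^2$. The difference solves
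$$2\dot u_i=-\frac{(2m-k)u_i}{\sigma_i\sigma_i'}-\sum_{j\ne i}\frac{u_i-u_j}{(\sigma_i-\sigma_j)(\sigma_i'-\sigma_j')}-\sum_{j\ne i}\frac{u_i+u_j}{(\sigma_i+\sigma_j)(\sigma_i'+\sigma_j')}.$$
All denominators are positive. Multiplying by $\operatorname{sgn}u_i$ and summing shows that $|u|_1$ does not increase. Multiplying by $u_i$ and summing shows that $Y=|u|_2^2$ satisfies
$$-\dot Y\ge\sum_{i<j}\frac{(u_i-u_j)^2}{(\sigma_i-\sigma_j)(\sigma_i'-\sigma_j')}.\tag{A.5}$$

**Absence of gaps.** Fix $r$, and let
$$\vartheta(t)=t\Big(1-\frac1\gamma\sum_{l=1,2}\frac{v_l}{v_l-t}\Big),\qquad\vartheta'(t)=1-\frac1\gamma\sum_{l=1,2}\frac{v_l^2}{(v_l-t)^2}.$$
We use the following consequence of Knowles and Yin [18, Example 2.8 and the rigidity theorem in Section 3.2]. Their function $f$ corresponds to $\vartheta(-1/x)$.

*Suppose $\vartheta$ has exactly two real critical points, both nondegenerate, with distinct positive critical values. Then the deterministic eigenvalue density associated with the numbers $\sigma_i^2/k$ is supported on one interval, bounded away from $0$ and $\infty$. On that interval it is at least a constant times the square root of the distance to the endpoints. With high probability, every $\sigma_i^2/k$ is within $k^{-1/2}$ of the corresponding quantile.*

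We check the hypothesis. The right side of (A.4) is the minimum of $\sum_lv_l^2/(v_l-t)^2$ over $(v_2,v_1)$, so $\vartheta'<0$ there. By monotonicity, $\vartheta'$ has one simple zero $t_+>v_1$ and one simple zero $t_-<v_2$. Since $\vartheta'(0)=1-2/\gamma<0$, we have $t_-<0$. It follows that
$$0<\vartheta(t_-)<(v_1+v_2)/\gamma<\vartheta(t_+).$$

Call a time *$K$-regular* if both $\sigma$ and $\sigma'$ satisfy
$$|\sigma_i-\sigma_j|\le K\sqrt k\,(l/k)^{2/3}\quad\text{whenever }|i-j|\le2l\text{ and }\sqrt k\le l\le k .$$
By the cited result, each fixed time is $K$-regular with high probability once $K$ is large enough. By Fatou's lemma and monotone convergence, some single $K$ makes the expected measure of irregular times in $[0,h]$ at most $h/8+o(1)$. By Markov's inequality, the regular times then have measure at least $h/2$ with probability at least $3/4-o(1)$.

**Smoothing.** At a regular time, split $\{1,\dots,k\}$ into intervals $I$ with lengths between $l$ and $2l$. Keep only the pairs within a common interval in (A.5), and use
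$$\sum_{i<j\in I}(u_i-u_j)^2=|I|\Big(\sum_{i\in I}u_i^2-\frac1{|I|}\Big(\sum_{i\in I}u_i\Big)^2\Big).$$
Since $|u|_1^2\le Lk$, we obtain
$$-\dot Y\ge K^{-2}(k/l)^{1/3}\,(Y-Lk/l).$$
If $Y\ge2L$, the choice $l=\lceil\max(2Lk/Y,\sqrt k)\rceil$ gives
$$-\dot Y\ge c\,Y\min(Y,\sqrt k)^{1/3}.$$
The function $Y$ never increases, and $Y(0)\le Lk$. So the amount of regular time needed to reach a level $Y_0\ge2L$ is at most $C(Y_0^{-1/3}+k^{-1/6}\log k)$. For a large constant $Y_0$, we conclude that $Y(h)\le Y_0$ with probability at least $1/2$.

Given $\sigma(h)$, the vector $\sigma(2h)$ has the law of the singular values of $\operatorname{diag}(\sigma(h))+\sqrt h\,G$, where $G$ is a standard Gaussian $k\times2m$ matrix. The same holds for $\sigma'$. When $Y(h)\le Y_0$, the means of these two Gaussian matrices are within Frobenius distance $\sqrt{Y_0}$. Their laws are then at total variation distance at most $1-c$. Averaging over the coupling gives $\operatorname{TV}(\mathbb G_m,\mathbb G_{m+q})\le1-c/2$. ∎

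## References

[1] Z. D. Bai and J. W. Silverstein, *Exact separation of eigenvalues of large dimensional sample covariance matrices*, Ann. Probab., 27 (1999).

[2] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[3] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012).

[4] Z. Bi and P. Lafaye de Micheaux, *Manifold dimension estimation via local graph structure*, arXiv:2510.15141.

[5] J. A. D. Binnie, P. Dłotko, J. Harvey, J. Malinowski, and K. M. Yim, *A survey of dimension estimation methods*, arXiv:2507.13887.

[6] P. Bourgade, L. Erdős, H.-T. Yau, and J. Yin, *Fixed energy universality for generalized Wigner matrices*, Comm. Pure Appl. Math., 69 (2016).

[7] M.-F. Bru, *Diffusions of perturbed principal component analysis*, J. Multivariate Anal., 29 (1989).

[8] D. Chafaï and K. Tikhomirov, *On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence*, Probab. Theory Related Fields, 170 (2018).

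[9] X. Cheng and A. Singer, *The spectrum of random inner-product kernel matrices*, Random Matrices Theory Appl., 2 (2013).

[10] N. El Karoui, *The spectrum of kernel random matrices*, Ann. Statist., 38 (2010).

[11] L. Erdős and H.-T. Yau, *Gap universality of generalized Wigner and β-ensembles*, J. Eur. Math. Soc., 17 (2015).

[12] Z. Fan, R. Ma, E. Paquette, and Z. Wang, *Anisotropic local law for non-separable sample covariance matrices*, arXiv:2602.17960.

[13] K. Fukunaga and D. R. Olsen, *An algorithm for finding intrinsic dimensionality of data*, IEEE Trans. Comput., C-20 (1971).

[14] A. C. Gilbert and K. O'Neill, *CA-PCA: Manifold dimension estimation, adapted for curvature*, arXiv:2309.13478.

[15] L. Grillet and J. Souto, *Effective estimation of the dimensions of a manifold from random samples*, arXiv:2209.01839.

[16] D. N. Kaslovsky and F. G. Meyer, *Non-asymptotic analysis of tangent space perturbation*, Inf. Inference, 3 (2014).

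[17] J. Kim, A. Rinaldo, and L. Wasserman, *Minimax rates for estimating the dimension of a manifold*, arXiv:1605.01011.

[18] A. Knowles and J. Yin, *Anisotropic local laws for random matrices*, Probab. Theory Related Fields, 169 (2017); arXiv:1410.3516.

[19] A. V. Kolesnikov and E. Milman, *Brascamp–Lieb type inequalities on weighted Riemannian manifolds with boundary*, arXiv:1310.2526.

[20] U. Lim, H. Oberhauser, and V. Nanda, *Tangent space and dimension estimation with the Wasserstein distance*, arXiv:2110.06357.

[21] A. V. Little, M. Maggioni, and L. Rosasco, *Multiscale geometric methods for data sets I: Multiscale SVD, noise and curvature*, Appl. Comput. Harmon. Anal., 43 (2017).

[22] E. Milman, *On the role of convexity in isoperimetry, spectral gap and concentration*, Invent. Math., 177 (2009).

[23] A. Onatski, M. J. Moreira, and M. Hallin, *Asymptotic power of sphericity tests for high-dimensional data*, Ann. Statist., 41 (2013).

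[24] H. Tyagi, E. Vural, and P. Frossard, *Tangent space estimation for smooth embeddings of Riemannian manifolds*, Inf. Inference, 2 (2013).

[25] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[26] K. Yata and M. Aoshima, *Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations*, J. Multivariate Anal., 105 (2012).
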